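\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\cA{\mathcal{A}}\def\cE{\mathcal{E}}\def\cM{\mathcal{M}}\def\cP{\mathcal{P}}
\def\one{\mathbf{1}}\def\kl{\mathrm{kl}}\def\OPT{\mathrm{OPT}}

\begin{document}
\title{Sample complexity of partition identification\\ at every confidence level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $K$ arms that can be sampled independently, we consider identifying, with error probability at most $\delta$, the component of a known partition that contains their vector of distributions $\mu$. For single parameter exponential families, Juneja and Krishnasamy match the lower bound $T^*(\mu)\log(1/\delta)$ as $\delta\to0$, with $\mu$ and $K$ held fixed. We prove a finite sample version of their theorem with universal constants, valid for every partition and every such family. It is stated through the time $T_\eta(\mu)$ obtained by using a Hellinger divergence of order $1-\eta$ in the lower bound problem. For $0<\eta\le\varepsilon\le1/2$, our algorithm needs on average at most
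\[
T_\eta(\mu)\Big[(1+C\varepsilon)\big(\log(1/\delta)+\log\log(e+T_\eta(\mu))\big)+CK\eta^{-1}\log(1/\varepsilon)\Big]
\]
samples. We also prove a lower bound in terms of $T_\eta$. For bounded parameters, it follows that $T^*\log(1/\delta)$ is attained uniformly whenever $K+\log\log(e+T^*)=o(\log(1/\delta))$, and the condition on $K$ is necessary. For unrestricted parameters, we are within a factor $O(K)$ of the best algorithm tailored to $\mu$, apart from the iterated logarithm, and this factor is necessary at every small $\delta$. The upper bound extends to nonparametric models.
\end{abstract}

\section{Introduction}

Let $\Omega$ be a known set of vectors $\nu=(\nu_1,\ldots,\nu_K)$ of distributions on $\RR$, divided into non-empty disjoint components $\cA_1,\ldots,\cA_m$, $m\ge2$. An unknown $\mu\in\Omega$ is accessed by pulling arms, and a pull of arm $i$ returns a fresh sample from $\mu_i$. In the partition identification, or $\mathcal{PI}$, problem of Juneja and Krishnasamy \cite{JK}, an algorithm pulls arms adaptively, stops after $\tau$ pulls, and announces a component.

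\begin{definition}{\em
An algorithm is {\em $\delta$-PAC} if, under each $\mu\in\Omega$, the probability that it stops and announces a component not containing $\mu$ is at most $\delta$.}
\end{definition}

Write $L=\log(1/\delta)$. A change of measure shows that $\EE_\mu\tau\ge T^*(\mu)\log(1/(2.4\delta))$, where $1/T^*(\mu)$ is the value of a max-min problem (see \cite{KCG,GK}, and \cite{Ch} for the origin of the approach). The main theorem of \cite{JK}, their Theorem 4, states that
\begin{equation}\label{eq:JK}
\limsup_{\delta\to0}\EE_\mu\tau/L\le T^*(\mu)
\end{equation}
is achievable for single parameter exponential families (SPEF). It assumes two conditions on the Kullback-Leibler divergence, and uniqueness of the optimal sampling proportions.

These hypotheses have since been relaxed. Degenne and Koolen \cite{DK} remove uniqueness, and related results appear in \cite{DBV,PBGS}. For optimal first order rates in general models see, e.g., Ram and Ramdas \cite{RR} and Degenne and Serr\'e \cite{DS}. A limit such as (\ref{eq:JK}), however, does not say how small $\delta$ must be, given $K$ and $\mu$, for $T^*(\mu)L$ to describe the number of samples.

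Two lines of work on this question are closest to ours. Degenne, Koolen and M\'enard \cite{DKM} and Poiani, Bernasconi and Celli \cite{PBC} prove finite sample bounds with the correct leading constant, for sub-Gaussian families with bounded parameters. Their bounds solve an inequality $t/T^*\le L+g(t)$, where $g(t)$ has order $t^{1/2}$ and $t^{3/4}$ respectively, up to logarithms and factors depending on $K$. They therefore contain terms at least quadratic in $T^*$, and yield the constant $T^*$ only when $L$ is much larger than $T^*$. For Gaussian arms, Chen, Gupta, Li, Qiao and Wang \cite{CGLQW} obtain $O(T^*(L+K^3+K\log(1/\Delta)))$, where $\Delta$ is the distance from $\mu$ to the other components. This is nearly linear in $T^*$, but loses the leading constant.

Our bound is linear in the characteristic time apart from an iterated logarithm, keeps the leading constant, and does not restrict the parameters. In this generality no such bound can be written in terms of $T^*$, even for Bernoulli arms. We use instead a family of times $T_\eta(\mu)$, $0<\eta\le 1/2$, that decrease to $T^*(\mu)$ as $\eta\downarrow0$. The results are as follows.

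\begin{itemize}
\item {\bf Lower bound:} Every $\delta$-PAC algorithm with $\delta\le1/10$ has $\EE_\mu\tau\ge T_{1/L}(\mu)L/7$ (Theorem~\ref{thm:lb}). This can exceed the usual bound by an arbitrary factor.

\item {\bf Arbitrary SPEF:} The bound displayed in the abstract holds with a universal $C$ (Theorem~\ref{thm:main}, our main result). It implies (\ref{eq:JK}) without the three assumptions of \cite{JK} listed above.

\item {\bf Bounded parameters:} In the setting of \cite{DKM,PBC} we obtain
\[
\EE_\mu\tau\le T^*\Big[L+O\Big(\sqrt{KL\log(2+L/K)}+K+\log\log(e+T^*)\Big)\Big]
\]
(Corollary~\ref{cor:bounded}). Each term is needed in the worst case, except possibly for the logarithm under the square root.

\item {\bf Comparison with tailored algorithms:} For any SPEF and $\delta\le1/10$, one algorithm is, at all $\mu$, within a factor $O(K)$ of the best $\delta$-PAC algorithm for that $\mu$, apart from an iterated logarithm (Corollary~\ref{cor:opt}). The order $K$ is optimal.

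\item {\bf General models:} For nonparametric arms the bound holds with an added metric entropy term (Theorem~\ref{thm:general}).
\end{itemize}

As in \cite{DKM}, our sampling rule lets an online learner play against best responses. The difference is that our learner receives no optimistic estimates of divergences. It is a log-barrier bandit algorithm, in the sense of \cite{FLLST,WL}, whose rewards are observed log-likelihood ratios, smoothly truncated. The variance term in its regret is absorbed by changing the order of the divergence, so no error of order $\sqrt t$ arises.

Section~\ref{sec:prelim} defines $T_\eta$. Section~\ref{sec:lb} gives the lower bounds, and Section~\ref{sec:algo} the algorithm and its guarantees. Proofs are in the appendices.

\section{Preliminaries and the modified optimization problem}\label{sec:prelim}

The distributions of arm $i$ belong to a model $\cM_i$ of strictly positive densities with respect to a measure $\rho_i$, and $\Omega\subseteq\prod_i\cM_i$. We identify distributions with densities. The letters $c,C$ denote positive universal constants that may change from line to line. Let $\cP_K$ be the probability simplex and $\kl$ the Kullback-Leibler divergence between Bernoulli distributions. We write $\nu\notin\cA_j$ for $\nu\in\Omega\setminus\cA_j$.

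Let $N_i$ be the number of pulls of arm $i$. The transportation inequality of \cite{KCG} states that a $\delta$-PAC algorithm with $\delta<1/2$ and $\EE_\mu\tau<\infty$ satisfies
\begin{equation}\label{eq:transport}
\sum_i\EE_\mu N_i\,KL(\mu_i|\nu_i)\ge\kl(\delta,1-\delta)\qquad(\mu\in\cA_j,\ \nu\notin\cA_j).
\end{equation}

\medskip\noindent{\bf Hellinger divergences:} For $0<\lambda<1$, set
\[
\psi_\lambda(v)=\frac{1-e^{-\lambda v}}{\lambda},\qquad
d_\lambda(x,y)=\frac{(1-\lambda)x+\lambda y-x^{1-\lambda}y^\lambda}{\lambda}
=x\psi_\lambda\Big(\log\frac xy\Big)-x+y\ \ge0,
\]
\[
D_\lambda(P|Q)=\int d_\lambda(P,Q)=\frac{1-\int P^{1-\lambda}Q^\lambda}{\lambda}=\EE_P\,\psi_\lambda\Big(\log\frac PQ\Big).
\]
All three quantities are non-increasing in $\lambda$. With $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2=D_{1/2}(P|Q)$, we have, for $\eta\le1/2$,
\begin{equation}\label{eq:basic}
H^2\le D_\eta\le\min(KL,1/\eta),\qquad D_{\eta/8}\le16D_\eta .
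\end{equation}
The last inequality holds because $\lambda D_\lambda$ is concave and non-negative on $(0,1)$. For $\mu\in\cA_j$, define
\begin{equation}\label{eq:T}
\frac1{T_\eta(\mu)}=\max_{w\in\cP_K}\ \inf_{\nu\notin\cA_j}\ \sum_{i=1}^Kw_iD_\eta(\mu_i|\nu_i).
\end{equation}
With $KL$ in place of $D_\eta$ this is the lower bound problem of \cite{JK}, which defines $T^*(\mu)$. By (\ref{eq:basic}), $T_\eta(\mu)\ge\max(T^*(\mu),\eta)$.

\medskip\noindent{\bf Single parameter exponential families:} A model is an SPEF if it consists of the densities $p_\theta(x)=\exp(\theta x-\Lambda(\theta))$, $\theta\in\Theta$. Here $\Theta$ is the non-empty interior of $\{\Lambda<\infty\}$, and the reference measure is not a point mass. Different arms may have different families. Put
\[
\Gamma_\theta(h)=\Lambda(\theta+h)-\Lambda(\theta)-h\Lambda'(\theta)=KL(p_\theta|p_{\theta+h}).
\]
A direct calculation gives
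\begin{equation}\label{eq:renyi}
D_\lambda(p_\theta|p_{\theta+h})=\psi_\lambda(R_\lambda),\qquad R_\lambda=\Gamma_\theta(h)-\Gamma_\theta(\lambda h)/\lambda .
\end{equation}
The quantity $R_\lambda$ is the R\'enyi divergence of order $1-\lambda$. It is non-increasing in $\lambda$, and increases as $h$ moves away from $0$ in either direction.

\section{Lower bounds for $\mathcal{PI}$ problems}\label{sec:lb}

\subsection{General partitions}

\begin{theorem}\label{thm:lb}
Let $\delta<1/2$, $0<\eta\le1/2$ and $\mu\in\cA_j$. Every $\delta$-PAC algorithm with $\EE_\mu\tau<\infty$ satisfies
\[
\sum_i\EE_\mu N_i\,D_\eta(\mu_i|\nu_i)\ge d_\eta(1-\delta,\delta)\qquad\text{for all }\nu\notin\cA_j .
\]
Consequently $\EE_\mu\tau\ge T_\eta(\mu)\,d_\eta(1-\delta,\delta)$. In particular, $\EE_\mu\tau\ge T_{1/L}(\mu)L/7$ when $\delta\le1/10$.
\end{theorem}

To see why $\eta=1/L$ is the natural choice, note that an observation is not worth more than about $L$ units of log-likelihood ratio. The Kullback-Leibler divergence counts the excess, whereas $\psi_{1/L}$ discards it. For $\eta=1/2$ the theorem is, up to a constant, the subadditivity of Hellinger distance (see \cite{Jay,FHQR}). Divergences whose order depends on the error level also govern fixed sample tests between two distributions \cite{PJL}.

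\subsection{Threshold crossing problem}

Theorem~\ref{thm:lb} applies even to algorithms designed for one $\mu$. An algorithm that has to do well everywhere must also find the informative arms. This cost is already visible in the threshold crossing problem of \cite{JK}. There $\cA_1$ consists of the vectors whose largest mean exceeds $u$, and $\cA_2$ of those whose largest mean is below $u$. Let $\OPT_\delta(\mu)$ be the infimum of $\EE_\mu\tau$ over all $\delta$-PAC algorithms.

\begin{theorem}\label{thm:cross}
Consider the threshold crossing problem with $K\ge2$ and $\delta\le1/100$.
\begin{enumerate}
\item[(i)] Let the arms be Gaussian with variance $1$ and means in $[-1,1]$, let $u=0$, and let $0<\Delta\le1/5$. For every $\delta$-PAC algorithm there is $\mu$ with $T^*(\mu)=2/\Delta^2$ and
\[
\EE_\mu\tau\ge T^*(\mu)\big[\kl(\delta,1-\delta)+c(\sqrt{KL}+K)\big].
\]
\item[(ii)] Let the arms be Bernoulli, and fix $p,\eta\in(0,1/2]$. If $u$ is small enough, then for every $\delta$-PAC algorithm there is $\mu$ with
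\[
\EE_\mu\tau\ge\frac K{8p},\qquad T_\eta(\mu)\le\frac{3\eta}p,\qquad \OPT_\delta(\mu)\le\frac2p,\qquad T^*(\mu)=\frac1{\kl(p,u)} .
\]
\end{enumerate}
\end{theorem}

Part (i) adapts the minimax regret argument of \cite{ACFS}. That a term of order $KT^*$ can be needed for Gaussian arms was shown in \cite{CGLQW}. In part (ii), $\EE_\mu\tau\ge KT_\eta(\mu)/(24\eta)$ and $\EE_\mu\tau\ge K\,\OPT_\delta(\mu)/16$. Moreover, $p$ is arbitrary and $T^*(\mu)\to0$ as $u\to0$. Thus the number of samples is unbounded over instances with $T^*\le1$, for fixed $K$ and $\delta$.

\begin{remark}\label{rem:farrell}{\em
A further cost is classical. For one Gaussian arm of unit variance, $u=0$ and $\delta<1/2$, Farrell's theorem \cite{Far} (see \cite{JMNB} for this form) states that every $\delta$-PAC algorithm has $\limsup\EE_\mu\tau/(T^*\log\log T^*)\ge1-2\delta$ as the mean tends to $0$.}
\end{remark}

\section{An algorithm with finite sample guarantees}\label{sec:algo}

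The algorithm takes $\delta$ and two parameters $0<\eta\le\varepsilon\le1/2$. It pulls each arm once, and then proceeds in rounds $t=1,2,\ldots$. In round $t$ it holds, for each arm, a positive density $\hat p_{t,i}$ computed from the earlier samples of that arm. Set
\[
q=\lceil1/\varepsilon\rceil,\quad a_k=q^k\ (k\ge0),\quad\gamma=\eta/32,\quad
\varphi(v)=\begin{cases}\psi_{\eta/2}(v),&v\ge0,\\ v,&v<0.\end{cases}
\]

\medskip\noindent{\bf Estimation Rule:} The maximum likelihood estimate may have infinite Kullback-Leibler risk. For SPEF arms we use instead a mixture over a local grid, in the spirit of \cite{LC,YB}.

\begin{lemma}\label{lem:est}
For every SPEF and $n\ge1$, there is a positive density estimate $\hat p^{(n)}$, based on $n$ independent samples, such that $\EE_\theta[KL(p_\theta|\hat p^{(n)})^2]\le C/n^2$ for all $\theta\in\Theta$.
\end{lemma}

If the number of samples from arm $i$ before round $t$ lies in $[2^l,2^{l+1})$, then $\hat p_{t,i}$ is this estimate applied to the first $2^l$ of them.

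\medskip\noindent{\bf Sampling Rule:} Let $w_1$ be uniform, and let $\mathsf B(w,w')=\sum_i\big(w_i/w_i'-1-\log(w_i/w_i')\big)$ be the Bregman divergence of $-\sum_i\log w_i$. Round $t$ has three steps.
\begin{enumerate}
\item[(i)] Among pairs $\nu,\nu'\in\Omega$ lying in different components, choose $\nu_t,\nu_t'$ minimizing
\begin{equation}\label{eq:br}
\sum_iw_{t,i}\big[D_{\eta/4}(\hat p_{t,i}|\nu_i)+D_{\eta/4}(\hat p_{t,i}|\nu_i')\big]
\end{equation}
to within $2^{-t}$.
\item[(ii)] Draw an arm $I_t$ from $w_t$, observe its sample $X_t$, and compute the reward
\[
g_t=\varphi\Big(\log\frac{\hat p_{t,I_t}(X_t)}{\nu_{t,I_t}(X_t)}\Big)+\varphi\Big(\log\frac{\hat p_{t,I_t}(X_t)}{\nu'_{t,I_t}(X_t)}\Big).
\]
\item[(iii)] Let $w_{t+1}$ maximize $\gamma g_tw_{I_t}/w_{t,I_t}-\mathsf B(w,w_t)$ over $\{w\in\cP_K:\min_iw_i\ge\varepsilon/K\}$. If $t$ is one of the $a_k$, reset $w_{t+1}$ to the uniform vector.
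\end{enumerate}
At least one member of the pair in step (i) lies outside the true component. The rule therefore never has to guess that component.

\medskip\noindent{\bf Stopping Rule:} We use the plug-in likelihood ratio of Robbins and Siegmund \cite{RS}, started afresh at each $a_k$. Let
\[
Y_{k,t}(\nu)=\sum_{s=a_k+1}^t\log\frac{\hat p_{s,I_s}(X_s)}{\nu_{I_s}(X_s)},\qquad
\beta_k=\log\frac{(k+2)^{1+\varepsilon}}{\varepsilon\delta}.
\]
Stop after round $t$ and announce $\cA_j$ if $\inf_{\nu\notin\cA_j}Y_{k,t}(\nu)\ge\beta_k$ for some $k$ with $a_k<t$.

All models considered below are separable, and the functions minimized are continuous in $\nu$. The infima and the choices in step (i) can therefore be taken over countable dense subsets of the components, which ensures measurability.

\medskip\noindent{\bf Sample complexity analysis:} Our main result is the following.

\begin{theorem}\label{thm:main}
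Let each arm belong to an SPEF, and let $\Omega$ and its partition be arbitrary. For all $\delta\in(0,1)$ and $0<\eta\le\varepsilon\le1/2$, the algorithm is $\delta$-PAC, and for every $\mu\in\Omega$,
\[
\EE_\mu\tau\le T_\eta(\mu)\Big[(1+C\varepsilon)\Big(\log\frac1\delta+\log\log\big(e+T_\eta(\mu)\big)\Big)+\frac{CK}\eta\log\frac1\varepsilon\Big].
\]
The constant $C$ does not depend on the families, the partition, $K$, $\mu$, $\delta$, $\eta$ or $\varepsilon$.
\end{theorem}

By Theorem~\ref{thm:lb}, the bound is finite whenever some $\delta$-PAC algorithm with $\delta<1/2$ has finite mean at $\mu$. Theorem~\ref{thm:cross}(ii) shows that the term $KT_\eta/\eta$ is needed, and Remark~\ref{rem:farrell} shows that the iterated logarithm is needed. We record three choices of the parameters, all in the setting of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:limit}
With $\eta=\varepsilon=\min(1/2,L^{-1/2})$, inequality (\ref{eq:JK}) holds at every $\mu\in\Omega$.
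\end{corollary}

\begin{corollary}\label{cor:bounded}
Suppose that, for each $i$, the parameters of arm $i$ occurring in $\Omega$ lie in an interval on which $\sup\Lambda_i''/\inf\Lambda_i''\le B$ and all Kullback-Leibler divergences are at most $B$. With $\eta=\varepsilon=\min\big(1/2,\sqrt{K\log(2+L/K)/L}\big)$, every $\mu\in\Omega$ satisfies
\[
\EE_\mu\tau\le T^*(\mu)\Big[L+C_B\Big(\sqrt{KL\log(2+L/K)}+K+\log\log\big(e+T^*(\mu)\big)\Big)\Big],
\]
where $C_B$ depends only on $B$.
\end{corollary}

Thus, for fixed $B$, $\EE_\mu\tau/(T^*L)\to1$ along any sequence of problems with $K+\log\log(e+T^*)=o(L)$. By Theorem~\ref{thm:cross}(i), no algorithm can guarantee this unless $K=o(L)$. We do not know whether the factor $\log(2+L/K)$ can be removed.

\begin{corollary}\label{cor:opt}
Let $\delta\le1/10$, $\varepsilon=1/2$ and $\eta=1/L$. Then every $\mu\in\Omega$ satisfies
\[
\EE_\mu\tau\le C\Big(K+\frac{\log\log(e+\OPT_\delta(\mu))}L\Big)\OPT_\delta(\mu).
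\]
\end{corollary}

\medskip\noindent{\bf General models:} Suppose now that each $\cM_i$ is totally bounded in the distance $\sup_x|\log(P(x)/Q(x))|$. An example is the set of densities on $[0,1]$ whose logarithms lie in a H\"older ball. Let $\mathcal N_i(r)$ be the smallest size of an $r$-net in $\cM_i$, and put
\[
\mathcal H(r)=\max_i\log\mathcal N_i(r)+\log\log(e/r).
\]
For each $l\ge1$, spread prior mass $1/(l(l+1))$ evenly over a smallest $2^{-l}$-net of $\cM_i$. Let $\hat p_{t,i}$ be the Bayes predictive density given the samples of arm $i$ from rounds $1,\ldots,t-1$. The sampling and stopping rules are unchanged.

\begin{theorem}\label{thm:general}
For every partition, $\delta\in(0,1)$ and $0<\eta\le\varepsilon\le1/2$, this algorithm is $\delta$-PAC. For every $\mu\in\Omega$ with $T_\eta(\mu)<\infty$,
\[
\EE_\mu\tau\le T_\eta(\mu)\Big[(1+C\varepsilon)L+\frac{CK}\eta\Big(\log\frac1\varepsilon+\mathcal H\Big(\frac{c\,\varepsilon\eta}{KT_\eta(\mu)}\Big)\Big)\Big].
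\]
\end{theorem}

These results count samples only. The computational cost of the minimizations depends on the partition, and we have not optimized the constants.

\appendix

\section{Proofs of the lower bounds}

\noindent{\bf Proof of Theorem~\ref{thm:lb}:}
Let $f(r)=d_\eta(1,r)$ and $F(r)=f(\min(r,1))$. Then $f(1)=f'(1)=0$ and $f''(r)=(1-\eta)r^{\eta-2}$. The function $F$ is bounded, non-negative, non-increasing, convex and continuously differentiable. We claim that, for all $z,r>0$,
\begin{equation}\label{eq:F}
F(zr)-F(z)-zF'(z)(r-1)\le f(r).
\end{equation}
If $z>1$, the left side is $F(zr)\le F(r)\le f(r)$. If $z\le1$, both sides and their first derivatives in $r$ vanish at $r=1$. The second derivative of the left side is almost everywhere at most $z^2f''(zr)=z^\eta f''(r)\le f''(r)$. This proves (\ref{eq:F}).

Let $z_t$ be the likelihood ratio of $\nu$ to $\mu$ after $t$ pulls. A pull of arm $i$ multiplies it by a variable $r$ with $\EE_\mu r=1$ and $\EE_\mu f(r)=D_\eta(\mu_i|\nu_i)$. Sum (\ref{eq:F}) up to $\min(\tau,n)$, take expectations, and let $n\to\infty$. This gives
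\[
\EE_\mu F(z_\tau)\le\sum_i\EE_\mu N_i\,D_\eta(\mu_i|\nu_i).
\]
Let $E$ be the event that $\cA_j$ is announced, so that $\PP_\mu(E)\ge1-\delta$ and $\PP_\nu(E)\le\delta$. By Jensen's inequality on $E$,
\[
\EE_\mu F(z_\tau)\ge\PP_\mu(E)F\Big(\frac{\PP_\nu(E)}{\PP_\mu(E)}\Big)\ge(1-\delta)F\Big(\frac\delta{1-\delta}\Big)=d_\eta(1-\delta,\delta).
\]
Taking $w_i=\EE_\mu N_i/\EE_\mu\tau$ in (\ref{eq:T}) gives the bound on $\EE_\mu\tau$.

Finally, let $\delta\le1/10$ and $\eta=1/L$. Then $d_\eta(1-\delta,\delta)\ge d_{1/2}(1-\delta,\delta)\ge0.4$, and also $d_\eta(1-\delta,\delta)\ge0.9\,\psi_{1/L}(0.95L)-1\ge L/2-1$. The larger of these two bounds is at least $L/7$. $\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:cross}:}
(i) Put $T=2/\Delta^2$, $\zeta=\min(1,\sqrt{K/L})$ and $n=\lfloor T\max(K,L)/50\rfloor$. Let $\mu^0$ have all means equal to $(1-\zeta)\Delta$. Let $\mu^i$ be obtained from it by raising the mean of arm $i$ to $\Delta$, so that $T^*(\mu^i)=T$. Write $\PP_i,\EE_i$ for $\mu^i$. We may assume that $\EE_i\tau<\infty$ for $i\ge1$. Let $\nu\in\cA_2$ tend to the origin in (\ref{eq:transport}). Since $(1-\zeta)^2\le1-\zeta$, we obtain
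\begin{equation}\label{eq:waste}
\EE_i\tau\ge T\,\kl(\delta,1-\delta)+\zeta\,\EE_i(\tau-N_i).
\end{equation}

If the algorithm stops before $n$ pulls, continue it by pulling arm $1$. Let $E$ be the event that it announces $\cA_1$ within $n$ pulls. By continuity, $E$ has probability at most $\delta$ when all means are $0$. Over $n$ pulls, the divergence from $\PP_0$ to that law is $n(1-\zeta)^2/T\le L/50$. Data processing gives
\[
\PP_0(E)\big(\log(\PP_0(E)/\delta)-1\big)\le L/50 .
\]
As $L\ge\log100$, this forces $\PP_0(E)\le1/10$.

Let $N_i'$ count the pulls of arm $i$ among the first $n$, and choose $i$ with $\EE_0N_i'\le n/K$. Markov's inequality gives $\PP_0(N_i'>3n/4)\le2/3$. Over $n$ pulls, the divergence from $\PP_0$ to $\PP_i$ is at most $n\zeta^2/(KT)\le1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. Under $\PP_i$, the component $\cA_2$ is announced with probability at most $\delta$. Hence
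\[
\PP_i(\tau>n,\ N_i'\le3n/4)\ge\tfrac13-\tfrac1{10}-\tfrac1{10}-\delta\ge\tfrac1{10},
\]
and $\EE_i(\tau-N_i)\ge n/40$. Since $T\ge50$, we have $\zeta n\ge T\max(K,\sqrt{KL})/100$. Substitution in (\ref{eq:waste}) proves (i).

(ii) Let $\mu^0\in\cA_2$ have all means $u/2$, and obtain $\mu^i$ by raising the mean of arm $i$ to $p>u$. Put $n=\lfloor K/(4p)\rfloor$. Run the algorithm for at most $n$ pulls on samples that are all zero, and choose an arm $i$ whose expected number of pulls is at most $n/K$.

Using the same internal randomness, the run under $\mu^i$ departs from this run with probability at most $1/4+nu$. The run under $\mu^0$ does so with probability at most $nu$. Therefore, under $\mu^i$, the probability of announcing $\cA_1$ within $n$ pulls is at most $\delta+1/4+2nu$. For small $u$ it follows that $\PP_i(\tau>n)\ge1/2$, so $\EE_i\tau\ge K/(8p)$.

Only arm $i$ has to change to move $\mu^i$ into $\cA_2$. Thus $T^*(\mu^i)=1/\kl(p,u)$ and, as $u\to0$,
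\[
T_\eta(\mu^i)=\frac1{D_\eta(\mathrm{Ber}(p)|\mathrm{Ber}(u))}\longrightarrow\frac\eta{1-(1-p)^{1-\eta}}\le\frac{2\eta}p .
\]
To bound $\OPT_\delta(\mu^i)$, pull arm $i$ up to $\lfloor\delta/(2u)\rfloor$ times, and announce $\cA_1$ on seeing a $1$. If none appears, run the algorithm of Theorem~\ref{thm:main} with error level $\delta/2$. This procedure is $\delta$-PAC. Under $\mu^i$ and as $u\to0$, the second stage has bounded mean length and is reached with vanishing probability. The total mean is at most $1/p+o(1)$. $\Box$

\section{Estimation and deviation bounds}

We prove Lemma~\ref{lem:est}, and then a deviation bound obtained by the usual peeling argument (see, e.g., \cite{GC}). We repeatedly use Ville's inequality: a non-negative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

\bigskip\noindent{\bf Proof of Lemma~\ref{lem:est}:}
For $\alpha\le\alpha'$ in $\Theta$, let
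\[
b(\alpha,\alpha')=-\log\int\sqrt{p_\alpha p_{\alpha'}}=\frac12\int_\alpha^{\alpha'}\min(t-\alpha,\alpha'-t)\Lambda''(t)\,dt .
\]
The second expression shows that $b$ is continuous, increases with the interval, and is superadditive over adjacent intervals. Also, $H^2(p_\alpha,p_{\alpha'})\le2b(\alpha,\alpha')$.

Starting from any point of $\Theta$, place grid points in both directions with $b=1/n$ between neighbours, for as long as possible. They do not accumulate inside $\Theta$, so they divide it into consecutively numbered cells. If the grid terminates in a direction, the last cell extends to that end of $\Theta$. Within any cell, $b\le1/n$.

In such a last cell, $p_\alpha$ converges in $H$ as $\alpha$ tends to the end of $\Theta$. Otherwise the cell would contain infinitely many disjoint intervals with $b$ bounded away from zero, contradicting superadditivity. Every cell $l$ thus has two end densities, at least one of which is positive. Let $\bar p_l$ be their average.

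If $\theta=t\alpha+(1-t)\alpha'$ with $t\in[0,1]$, then $p_\theta=p_\alpha^tp_{\alpha'}^{1-t}e^{J(t)}$, where $J(t)=t\Lambda(\alpha)+(1-t)\Lambda(\alpha')-\Lambda(\theta)$. Since $J$ is concave and non-negative, $J(t)\le2J(1/2)=2b(\alpha,\alpha')$. Passing to an almost everywhere convergent subsequence in a last cell, we obtain, for $\theta$ in cell $l$,
\begin{equation}\label{eq:cell}
p_\theta\le2e^2\bar p_l\quad\text{a.e.},\qquad H^2(p_\theta,\bar p_k)\le2(1+|k-l|)^2/n\quad\text{for every cell }k.
\end{equation}
The second bound uses the triangle inequality for $H$ and the convexity of $H^2$.

The log-likelihood of the sample is strictly concave. Let $\hat\theta$ be its maximizer, or the end of $\Theta$ towards which it increases. Suppose that $r\ge1$ complete cells lie between cell $l$ and $\hat\theta$, on a given side. Let $\theta'$ be the far end of the $r$th cell. Its likelihood is at least that of $\theta$, and the interval between $\theta$ and $\theta'$ has $b\ge r/n$. By Markov's inequality for the square root of the likelihood ratio, this has probability at most $e^{-r}$. Hence $\hat\theta$ almost surely lies in a cell $\hat l$, or at the outer end of a last cell $\hat l$, and $G=|\hat l-l|$ satisfies $\PP_\theta(G\ge r+1)\le2e^{-r}$.

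Let $\hat p^{(n)}$ be the mixture of the $\bar p_k$ with weights proportional to $(1+|k-\hat l|)^{-4}$. The normalizing sum lies in $[1,2]$. By (\ref{eq:cell}) and convexity,
\[
p_\theta/\hat p^{(n)}\le C(1+G)^4,\qquad H^2(p_\theta,\hat p^{(n)})\le C(1+G)^2/n .
\]
Since $KL(P|Q)\le\int(P-Q)^2/Q=\int(\sqrt P-\sqrt Q)^2(1+\sqrt{P/Q})^2$, it follows that $KL(p_\theta|\hat p^{(n)})\le C(1+G)^6/n$. Square and take expectations. $\Box$

\begin{lemma}\label{lem:peel}
Let $I$ be an interval containing $0$, and let $\Gamma:I\to[0,\infty)$ be continuous with $\Gamma(0)=0$. Let $U_t$ and $V_t\ge0$ be adapted processes such that, for each $h\in I$, $\exp(hU_t-\Gamma(h)V_t)$ is a supermartingale started at $1$. For every $v>0$ there is a variable $\Xi\ge0$ with $\EE\Xi\le C$ such that, whenever $V_t>0$,
\[
G_t:=\sup_{h\in I}\big(hU_t-\Gamma(h)V_t\big)\le\Xi+C|\log(V_t/v)| .
\]
\end{lemma}

\begin{proof}
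Fix $v',z>0$. If $V_t\in[v',2v']$ and $G_t>2z$, then $hU_t/V_t-\Gamma(h)>z/v'$ for some $h\in I$. The set of $y$ such that $hy-\Gamma(h)>z/v'$ for some positive $h\in I$ is empty or a half-line $(y_0,\infty)$. Fix $y$ in this set and a corresponding $h$. If $U_t/V_t\ge y$ and $V_t\ge v'$, then $hU_t-\Gamma(h)V_t\ge z$. This ever happens with probability at most $e^{-z}$. Let $y\downarrow y_0$, and treat negative $h$ in the same way. We get
\[
\PP(\exists t:\ V_t\in[v',2v'],\ G_t>2z)\le2e^{-z}.
\]
Apply this with $v'=2^lv$ and $z+|l|$ in place of $z$, for each integer $l$. Summing over $l$ shows that $\sup_{t:V_t>0}\big(G_t-2|\log_2(V_t/v)|-2\big)$ exceeds $2z$ with probability at most $Ce^{-z}$. This proves the lemma.
\end{proof}

\section{Analysis of the algorithm}

We first relate the rewards to the divergences. We then prove an inequality valid for any estimation rule, and deduce Theorems~\ref{thm:main} and~\ref{thm:general} from it.

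\begin{lemma}\label{lem:three}
Let $P,\hat P,Q,Q'$ be positive densities with $\kappa=KL(P|\hat P)<\infty$. Put $g=\varphi(\log(\hat P/Q))+\varphi(\log(\hat P/Q'))$. Then
\begin{enumerate}
\item[(a)] $\EE_P\,g\ge D_\eta(P|Q)+D_\eta(P|Q')-4\kappa$;
\item[(b)] $\EE_P[-\gamma^{-1}\log(1-\gamma g)]\le(1+\eta)\big[D_{\eta/4}(\hat P|Q)+D_{\eta/4}(\hat P|Q')\big]+\kappa/\gamma$;
\item[(c)] $(1-\eta/4)D_{\eta/4}(\hat P|Q)\le D_{\eta/8}(P|Q)+36\kappa/\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b) let $\lambda=\eta/2$. We use the identity $\psi_{2\lambda}=\psi_\lambda-\frac\lambda2\psi_\lambda^2$, which holds for every $\lambda$.

(a) The function $\varphi$ is concave, and $\varphi'=1-\lambda\varphi^+$ is $\lambda$-Lipschitz. Put $v=\log(P/Q)$ and $y=\log(P/\hat P)$. Then
\begin{align*}
\varphi(v-y)&\ge\varphi(v)-y+y\big(1-\varphi'(v-y)\big)\ge\varphi(v)-y-\lambda y^-\big(\varphi(v)^++y^-\big)\\
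&\ge\varphi(v)-\tfrac\lambda2(\varphi(v)^+)^2-y-\tfrac{3\lambda}2(y^-)^2
\ge\psi_\eta(v)-y-\tfrac{3\lambda}2(y^-)^2 .
\end{align*}
Now $(y^-)^2/2\le e^{-y}-1+y$, and both $y$ and $e^{-y}-1+y$ have $P$-mean $\kappa$. So $\EE_P\,\varphi(\log(\hat P/Q))\ge D_\eta(P|Q)-(1+3\lambda)\kappa$. Add the same bound for $Q'$, and use $\lambda\le1/4$.

(b) We have $\gamma=\lambda/16$ and $g\le2/\lambda$, so $\gamma g\le1/8$. The variational inequality $\EE_Pf\le\kappa+\log\EE_{\hat P}e^f$ gives
\[
\EE_P[-\gamma^{-1}\log(1-\gamma g)]\le\frac\kappa\gamma+\EE_{\hat P}\frac g{1-\gamma g}\le\frac\kappa\gamma+\EE_{\hat P}[g+2\gamma g^2].
\]
The quantity $g+2\gamma g^2$ is at most the sum of $\varphi+\frac\lambda4\varphi^2$ over the two terms of $g$. We claim that, for all real $v$,
\begin{equation}\label{eq:point}
\varphi(v)+\tfrac\lambda4\varphi(v)^2\le\psi_{\lambda/2}(v)+2\lambda(e^{-v/2}-1)^2 .
\end{equation}
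For $v\ge0$, this follows from $\psi_{\lambda/2}=\psi_\lambda+\frac\lambda4\psi_{\lambda/2}^2$ and $0\le\psi_\lambda\le\psi_{\lambda/2}$. For $v=-2x<0$, comparison of power series gives
\[
v-\psi_{\lambda/2}(v)=\tfrac2\lambda(e^{\lambda x}-1-\lambda x)\le2\lambda(e^x-1-x)\le\lambda(e^x-1)^2,
\]
while $v^2/4\le(e^x-1)^2$. This proves (\ref{eq:point}). With $v=\log(\hat P/Q)$, its right side has $\hat P$-mean $D_{\eta/4}(\hat P|Q)+\eta H^2(\hat P,Q)$. Now use (\ref{eq:basic}).

(c) Here let $\lambda=\eta/4$. Since $H^2\le KL$, it suffices to integrate the inequality
\[
(1-\lambda)d_\lambda(z,y)\le d_{\lambda/2}(x,y)+9(\sqrt x-\sqrt z)^2/\lambda\qquad(x,y,z>0),
\]
which we now prove. Suppose that $t=x/z\le4$. The arithmetic-geometric mean inequality gives $2x^{1-\lambda/2}y^{\lambda/2}\le z^{1-\lambda}y^\lambda+zt^{2-\lambda}$ and $t^{2-\lambda}\le(1-\lambda)t^2+\lambda t$. Therefore
\[
\lambda\big[d_\lambda(z,y)-d_{\lambda/2}(x,y)\big]\le z\big[1-\lambda-(2-\lambda)t+t^{2-\lambda}\big]\le z(t-1)^2\le9(\sqrt x-\sqrt z)^2 .
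\]
Suppose instead that $x>4z$, so that $x\le4(\sqrt x-\sqrt z)^2$. By convexity in the first argument,
\[
d_\lambda(z,y)\le\max\big(d_\lambda(0,y),d_\lambda(x,y)\big)\le\max\big(y,d_{\lambda/2}(x,y)\big).
\]
Finally, $(y/x)^{\lambda/2}\le1+\lambda\sqrt{y/x}$ gives $d_{\lambda/2}(x,y)\ge y-x-2\sqrt{xy}\ge(1-\lambda)y-2x/\lambda$. This completes the second case.
\end{proof}

\noindent{\bf Probability of error:} Under $\mu$, $\exp Y_{k,t}(\mu)$ is a martingale in $t\ge a_k$ started at $1$. A wrong announcement requires $Y_{k,t}(\mu)\ge\beta_k$ for some $k$ and $t$. Its probability is at most $\delta\sum_{k\ge0}\varepsilon(k+2)^{-1-\varepsilon}\le\delta$. This holds for any estimation rule.

\medskip\noindent{\bf A general bound on the stopping time:} Fix $\mu\in\cA_j$ with $T=T_\eta(\mu)<\infty$, and let the sampling rule run forever. Since $T\ge\eta$, there is $k\ge0$ such that $a=a_k$ satisfies
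\begin{equation}\label{eq:a}
\frac{\varepsilon KT}{2\eta}\le a\le\frac{KT}\eta .
\end{equation}
Let $\sigma_\infty$ be the first $t>a$ with $\inf_{\nu\notin\cA_j}Y_{k,t}(\nu)\ge\beta_k$. Then $\tau\le K+\sigma_\infty$. Fix an integer $n>a$, and put
\[
\sigma=\min(\sigma_\infty,n),\qquad x=\EE\sigma,\qquad\ell=\log\frac x{\varepsilon a}\ge\log2 .
\]
We bound $x$ independently of $n$. Let $\kappa_{s,i}=KL(\mu_i|\hat p_{s,i})$, which is integrable under both of our estimation rules. From now on let $\lambda=\eta/8$. For $Q\in\cM_i$ and $t\ge a$, define
\[
Z_{i,t}(Q)=\lambda\sum_{s=a+1}^t\Big[w_{s,i}D_\lambda(\mu_i|Q)-\one\{I_s=i\}\log\frac{\mu_i(X_s)}{Q(X_s)}\Big],\qquad Z_{i,t}=\sup_{Q\in\cM_i}Z_{i,t}(Q)\ge0 .
\]
The model enters the analysis only through
\[
\cE_1=\EE\sum_{s=a+1}^\sigma\sum_iw_{s,i}\kappa_{s,i},\qquad
\cE_2=\max_i\EE\sum_{s=a+1}^\sigma\kappa_{s,i},\qquad
\cE_3=\sum_i\EE\big[\one\{\sigma>2a\}Z_{i,\sigma-1}\big].
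\]

\begin{proposition}\label{prop:master}
$\displaystyle(1-\varepsilon)\frac xT\le(1+2\varepsilon)\beta_k+\frac C\eta(K\ell+\cE_1+\cE_3)+4\cE_2$.
\end{proposition}

\begin{proof}
Sums over $s$ run from $a+1$ to $\sigma$ unless indicated otherwise. Let $w^*$ solve (\ref{eq:T}), and put $\bar w_i=(1-\varepsilon)w_i^*+\varepsilon/K$.

{\em Step 1: the learner.} Let $w_s^+$ be the maximizer in step (iii) of round $s$, before any reset. Its first order optimality condition and the three point identity for Bregman divergences give
\begin{align*}
\gamma g_s\frac{\bar w_{I_s}}{w_{s,I_s}}-\mathsf B(\bar w,w_s)+\mathsf B(\bar w,w_s^+)
&\le\gamma g_s\frac{w^+_{s,I_s}}{w_{s,I_s}}-\mathsf B(w_s^+,w_s)\\
&\le\sup_{z>0}(\gamma g_sz-z+1+\log z)=-\log(1-\gamma g_s).
\end{align*}
The weights are uniform in round $a+1$ and after each later reset. The divergence $\mathsf B$ from $\bar w$ to the uniform vector is $-\sum_i\log(K\bar w_i)\le K\log(1/\varepsilon)$. At most $1+\log(\sigma/a)/\log q$ of the intervals $(a_l,a_{l+1}]$ meet $(a,\sigma]$. Telescoping within each of them and applying Jensen's inequality, we obtain
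\begin{equation}\label{eq:omd}
\EE\sum_sg_s\frac{\bar w_{I_s}}{w_{s,I_s}}\le\frac{K\ell}\gamma+\EE\sum_s\big[-\gamma^{-1}\log(1-\gamma g_s)\big].
\end{equation}

{\em Step 2: conditional expectations.} One of $\nu_s,\nu_s'$ lies outside $\cA_j$, and $D_\eta\ge0$. By Lemma~\ref{lem:three}(a), the left side of (\ref{eq:omd}) is therefore at least $(1-\varepsilon)(x-a)/T-4\cE_2$. For the right side, set
\[
m_s=\inf_{\nu\notin\cA_j}\sum_iw_{s,i}D_\lambda(\mu_i|\nu_i).
\]
Every pair $(\mu,\nu)$ with $\nu\notin\cA_j$ is admissible in (\ref{eq:br}). By Lemma~\ref{lem:three}(c), the value of (\ref{eq:br}) at the chosen pair is at most
\[
2^{-s}+(1-\eta/4)^{-1}\Big(m_s+\frac{72}\eta\sum_iw_{s,i}\kappa_{s,i}\Big).
\]
Apply Lemma~\ref{lem:three}(b), and note that $(1+\eta)/(1-\eta/4)\le1+2\varepsilon$. Since $a/T\le K/\eta$, we arrive at
\begin{equation}\label{eq:mid}
(1-\varepsilon)\frac xT\le(1+2\varepsilon)\,\EE\sum_sm_s+\frac C\eta(K\ell+\cE_1)+4\cE_2 .
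\end{equation}

{\em Step 3: the stopping rule.} Let $y_s=\log(\mu_{I_s}(X_s)/\hat p_{s,I_s}(X_s))$ and $S_t=\sum_{s=a+1}^ty_s$. If $\sigma>2a$, there is $\nu\notin\cA_j$ with $Y_{k,\sigma-1}(\nu)<\beta_k$. For this $\nu$,
\[
\sum_{s=a+1}^{\sigma-1}m_s\le\sum_{s=a+1}^{\sigma-1}\sum_iw_{s,i}D_\lambda(\mu_i|\nu_i)
=Y_{k,\sigma-1}(\nu)+S_{\sigma-1}+\frac1\lambda\sum_iZ_{i,\sigma-1}(\nu_i).
\]
By (\ref{eq:basic}), $m_s\le16/T$ always. This bounds both the term $s=\sigma$ and the whole sum when $\sigma\le2a$. Hence
\begin{equation}\label{eq:ms}
\EE\sum_sm_s\le\frac{16a}T+\beta_k+\EE S_{\sigma-1}^++\frac{\cE_3}\lambda .
\end{equation}

It remains to bound $\EE S^+_{\sigma-1}$. Given the past, both $y_s$ and the non-negative variable $e^{-y_s}-1+y_s$ have mean $\sum_iw_{s,i}\kappa_{s,i}$. Since $-y\le e^{-y}+y$ for all real $y$,
\[
S_{\sigma-1}=S_\sigma-y_\sigma\le S_\sigma+1+\sum_s(e^{-y_s}-1+y_s),
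\]
so $\EE S_{\sigma-1}\le1+2\cE_1$. As $e^{-S_t}$ is a martingale, Ville's inequality gives $\EE\sup_tS_t^-\le1$. Thus $\EE S^+_{\sigma-1}\le2+2\cE_1$. Combining this with (\ref{eq:a}), (\ref{eq:mid}) and (\ref{eq:ms}) proves the proposition.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}
Generate in advance an independent sequence of samples for each arm. Since $w_{s,i}\ge\varepsilon/K$, we may draw $I_s$ as follows. With probability $\varepsilon$ choose a uniformly random arm, and call the pull {\em forced}. Otherwise use the weights $(w_{s,i}-\varepsilon/K)/(1-\varepsilon)$. The number $F$ of forced pulls of arm $i$ in $t$ given rounds is then Binomial$(t,\varepsilon/K)$, and is independent of the sample sequences. The binomial theorem gives
\begin{equation}\label{eq:bin}
\EE\frac1{1+F}\le\frac K{\varepsilon(t+1)},\qquad
\EE\frac1{(1+F)^2}\le\EE\frac2{(1+F)(2+F)}\le\frac{2K^2}{\varepsilon^2(t+1)^2}.
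\end{equation}
Let $\xi_{i,l}$ be the Kullback-Leibler divergence from $\mu_i$ to the estimate built from the first $2^l$ samples of arm $i$. By Lemma~\ref{lem:est}, $\EE\xi_{i,l}^2\le C4^{-l}$. Put $v=\varepsilon a/K$, and let $n_i$ be the expected number of pulls of arm $i$ in rounds $1,\ldots,\sigma$. Since $\sum_in_i=x$, concavity gives
\begin{equation}\label{eq:jensen}
\sum_i\big(1+\log(1+n_i/v)\big)\le K+K\log\Big(1+\frac x{\varepsilon a}\Big)\le CK\ell .
\end{equation}

{\em Bound on $\cE_1$.} This term is the expected sum of $\kappa_{s,I_s}$ over $a<s\le\sigma$. The estimate with index $l$ is used for at most $2^l$ pulls of arm $i$. For one of those pulls to lie in $(a,\sigma]$, the arm must have fewer than $2^{l+1}$ samples after round $a$. It must also be pulled at least $2^l$ times in rounds $1,\ldots,\sigma$. By (\ref{eq:bin}) and Markov's inequality, this has probability at most $\min(1,2^{l+1}/v,n_i/2^l)$. The Cauchy-Schwarz inequality and (\ref{eq:jensen}) give
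\[
\cE_1\le C\sum_i\sum_{l\ge0}\min\big(1,2^{l+1}/v,n_i/2^l\big)^{1/2}\le C\sum_i\big(1+\log(1+n_i/v)\big)\le CK\ell .
\]

{\em Bound on $\cE_2$.} Let $F$ count the forced pulls of arm $i$ before round $s$. Then $\kappa_{s,i}^2\le\sum_{l:\,2^{l+1}>1+F}\xi_{i,l}^2$. By independence and (\ref{eq:bin}), $\EE\kappa_{s,i}^2\le CK^2/(\varepsilon s)^2$. Since $\PP(\sigma\ge s)\le x/s$, the Cauchy-Schwarz inequality gives
\[
\cE_2\le\frac{CK}\varepsilon\sum_{s>a}\frac{\min(1,\sqrt{x/s})}s\le\frac{CK\ell}\varepsilon\le\frac{CK\ell}\eta .
\]

{\em Bound on $\cE_3$.} Fix $i$, and write $\mu_i=p_\theta$ and $Q=p_{\theta+h}$. Over the rounds $s\in(a,t]$, let $M_t$ be the number of pulls of arm $i$, let $W_t$ be the sum of the $w_{s,i}$, and let $U_t$ be the sum of $\one\{I_s=i\}(X_s-\Lambda'(\theta))$. With $z=\log\int\mu_i^{1-\lambda}Q^\lambda$, we have
\[
\lambda D_\lambda(\mu_i|Q)=1-e^z,\qquad\lambda\log\frac{Q(X)}{\mu_i(X)}=\lambda h\big(X-\Lambda'(\theta)\big)-\Gamma_\theta(\lambda h)+z .
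\]
Therefore
\[
Z_{i,t}(Q)=\big[\lambda hU_t-\Gamma_\theta(\lambda h)M_t\big]+\big[z(M_t-W_t)-(e^z-1-z)W_t\big].
\]
The exponential of the first bracket is a martingale. That of the second is a supermartingale for each fixed real $z$, because $1+w(e^z-1)\le\exp(w(e^z-1))$. Apply Lemma~\ref{lem:peel} to both, noting that the first bracket vanishes when $M_t=0$. For all $t>a$,
\[
Z_{i,t}\le\Xi+C\,\one\{M_t>0\}|\log(M_t/v)|+C|\log(W_t/v)|,\qquad\EE\Xi\le C .
\]
Take $t=\sigma-1$ on the event $\sigma>2a$. Then $W_t\ge v$, and $M_t$ is at least the number $F$ of forced pulls of arm $i$ in $(a,2a]$. When $M_t>0$ we thus have
\[
|\log(M_t/v)|\le\log(1+M_\sigma/v)+2v/(1+F).
\]
The last term has mean at most $2$ by (\ref{eq:bin}). Also $\EE M_\sigma=\EE W_\sigma\le n_i$. Jensen's inequality and (\ref{eq:jensen}) now give $\cE_3\le CK\ell$.

{\em Conclusion.} By Proposition~\ref{prop:master}, there is a universal $C_1\ge1$ with
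\[
(1-\varepsilon)x/T\le(1+2\varepsilon)\beta_k+C_1K\ell/\eta .
\]
By (\ref{eq:a}) and $\log y\le y$,
\begin{equation}\label{eq:absorb}
\ell\le\log\frac{2\eta x}{\varepsilon^2KT}\le\frac{\varepsilon\eta x}{4C_1KT}+\log\frac{8C_1}{\varepsilon^3}.
\end{equation}
Hence $(1-5\varepsilon/4)x/T\le(1+2\varepsilon)\beta_k+CK\eta^{-1}\log(1/\varepsilon)$. Since $k\le\log_2(KT/\eta)$,
\[
\beta_k\le L+(1+\varepsilon)\log\log(e+T)+CK\eta^{-1}\log(1/\varepsilon).
\]
These bounds do not involve $n$. Let $n\to\infty$, and use $\tau\le K+\sigma_\infty$ and $K\le KT/\eta$. $\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{thm:general}:}
Fix $r=2^{-l}$ with $l\ge1$, and put $h=\max_i\log\mathcal N_i(r)+\log(l(l+1))$. Define $n_i$ as above. The prior for arm $i$ gives mass at least $e^{-h}$ to a density within distance $r$ of $\mu_i$. The product of the predictive densities is the mixture likelihood. So, after $N$ rounds on this arm, that product is at least $e^{-h-rN}$ times the likelihood under $\mu_i$. Taking logarithms and expectations at $\sigma$ gives $\EE\sum_{s\le\sigma}w_{s,i}\kappa_{s,i}\le h+rn_i$. As $w_{s,i}\ge\varepsilon/K$,
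\[
\cE_1\le Kh+rx,\qquad\cE_2\le(K/\varepsilon)(h+rx).
\]

For fixed $Q$, $\exp Z_{i,t}(Q)$ is a supermartingale. Indeed, its one step ratio has conditional mean $e^y(1-y)\le1$, where $y=\lambda w_{s,i}D_\lambda(\mu_i|Q)$. By Ville's inequality and a union bound, the supremum of $Z_{i,t}(Q)$ over $t$ and over $Q$ in the $r$-net has mean at most $h+1$. Replacing an arbitrary $Q$ by a nearest net point changes the increment of $Z_{i,t}(Q)$ in round $s$ by at most $r(w_{s,i}+\one\{I_s=i\})$. Hence $\cE_3\le K(h+1)+2rx$.

Proposition~\ref{prop:master} gives, for a universal $C_1\ge1$,
\[
(1-\varepsilon)x/T\le(1+2\varepsilon)\beta_k+C_1K(\ell+h+rx)/\eta .
\]
Choose $r\in(r_0,2r_0]$, where $r_0=\varepsilon\eta/(8C_1KT)\le1/16$. The term containing $rx$ is then at most $\varepsilon x/(4T)$. Both $h$ and $\log\log(e+T)$ are at most $C\mathcal H(r_0)$. Apply (\ref{eq:absorb}), which leaves the factor $1-3\varepsilon/2\ge1/4$ on the left, and finish as before. $\Box$

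\bigskip\noindent{\bf Proof of Corollary~\ref{cor:limit}:}
It suffices to show that $T_\eta(\mu)\to T^*(\mu)$ as $\eta\to0$, when $T^*(\mu)<\infty$. Fix an arm with parameter $\theta$, and $M>0$. The interval $\{h:\Gamma_\theta(h)\le2M\}$ is bounded, by strict convexity. On it, $\Gamma_\theta(\eta h)/\eta\to0$ uniformly. By (\ref{eq:renyi}) and monotonicity in $|h|$, it follows that $\min(D_\eta,M)\to\min(KL,M)$ uniformly over the second argument.

For any $T'>T^*(\mu)$, there are positive $t_i$ with sum $T'$ such that $\sum_it_iKL(\mu_i|\nu_i)\ge1$ for all $\nu\notin\cA_j$. This remains true if the divergences are truncated at $M=1/\min_it_i$. Hence $\sum_it_iD_\eta(\mu_i|\nu_i)\ge1-o(1)$ uniformly in $\nu$, and $\limsup_{\eta\to0}T_\eta(\mu)\le T'$. $\Box$

\bigskip\noindent{\bf Proof of Corollary~\ref{cor:bounded}:}
Taylor's formula and (\ref{eq:renyi}) give $R_\eta\ge(1-B\eta)KL$ and $R_\eta\ge R_{1/2}\ge KL/(2B)$. Use the first bound when $B\eta\le1/2$ and the second otherwise, to get $R_\eta\ge KL/(1+4B^2\eta)$. Also, $D_\eta\ge R_\eta/(1+\eta R_\eta)\ge R_\eta/(1+B\eta)$. Therefore $T_\eta\le(1+C_B\eta)T^*$. For the stated $\varepsilon$, both $\varepsilon L$ and $K\varepsilon^{-1}\log(1/\varepsilon)$ are at most $C\sqrt{KL\log(2+L/K)}+CK$. Substitute in Theorem~\ref{thm:main}. $\Box$

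\bigskip\noindent{\bf Proof of Corollary~\ref{cor:opt}:}
Let $T=T_{1/L}(\mu)$. Theorem~\ref{thm:main} gives $\EE_\mu\tau\le CT(K\cdot L+\log\log(e+T))$, and Theorem~\ref{thm:lb} gives $T\le7\,\OPT_\delta(\mu)/L$. $\Box$

\end{document}
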